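\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Example}[theorem]{Example}
\newcommand{\RIP}{\mathrm{RIP}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{\bfseries Summable Step Sizes and Optimal Recovery\\ without Early Stopping in Greedy Sparse Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Power-Relaxed Greedy Algorithm uses the step sizes $m^{-\alpha}$. For $\alpha>1$ they are summable, and the algorithm is known to stagnate on simple noiseless problems. We ask how good the point of stagnation is as an estimator, and show that it is optimal for signals whose coefficients decay like the step sizes. Under a restricted isometry condition, and after a fixed rescaling of the data, the algorithm attains the best $m$-term rate $m^{1/2-\alpha}$ on the weak $\ell_{1/\alpha}$ ball. It continues at this rate down to the accuracy allowed by the noise and the design, and keeps that accuracy forever. It thus achieves the minimax rate of sparse regression and the optimal rate of compressed sensing with no stopping rule, no refitting and no knowledge of the noise level. Every other exponent fails to do so, as does every vanishing schedule with infinite sum. The result holds exactly for $1<\alpha<\alpha_*\approx2.53$, and for all $\alpha>1$ if finitely many steps are skipped.
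\end{abstract}

\tableofcontents

\section{Introduction}

A greedy learning method improves its fit one atom at a time. When the step sizes are fixed in advance, they are normally required to have infinite sum, so that the method can reach its target. On noisy data the method can then reach the noise as well, and it has to be stopped at a suitable time \cite{ZY,BCDD}.

The Relaxed Greedy Algorithm (RGA) of DeVore and Temlyakov \cite{DT} uses the steps $1/m$, and has error at most $2/\sqrt m$ on the convex hull of the dictionary. Garc\'ia \cite{G} proposed the steps $m^{-\alpha}$ and asked whether some $\alpha>1$ gives a faster rate on that set. Bern\'a and Garc\'ia \cite{BG} showed that even convergence is lost. Bern\'a \cite{B} then studied a convex combination of two coherent atoms, and bounded the residual from below by a positive multiple of
\[
P_\alpha=\prod_{t=2}^\infty(1-t^{-\alpha}).
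\]
That paper proposes an infinite sum of steps as a minimal requirement for stage-wise learning, and suggests that summable steps leave a persistent bias under noise too.

We fix the notation. Let $(x_j)$ be a finite or countable family of unit vectors in a real Hilbert space $H$, and let $\mathcal D=\{\pm x_j\}$. For $v\in\ell_1$ write $Xv=\sum_jv_jx_j$, and let $e_j$ be the coordinate vectors.

\medskip\noindent
\textbf{Power-Relaxed Greedy Algorithm (PRGA, \cite{G}).}
The input is $y\in H$, the step sizes are $\lambda_m=m^{-\alpha}$, and $f_0=0$. At step $m$ one selects an atom $g_m=\theta_mx_{j_m}$, $\theta_m=\pm1$, that maximizes $\langle y-f_{m-1},g\rangle$ over $g\in\mathcal D$. The new approximation is $f_m=Xb_m$, where
\[
b_1=\langle y,x_{j_1}\rangle e_{j_1},\qquad
b_m=(1-\lambda_m)b_{m-1}+\lambda_m\theta_me_{j_m}\quad(m\ge2).
\]
As usual, maximizers are assumed to exist. Ties may be broken arbitrarily. For $\alpha>1$ the sequence $b_m$ converges in $\ell_1$ to some $b_\infty$, and we put $f_\infty=Xb_\infty$.

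\medskip

The results above measure the distance from $f_\infty$ to the data. In regression, however, the data are $y=X\beta+\xi$, and one does not want to fit the noise $\xi$. So we ask: \emph{which signals does a summable schedule learn, and how close to the signal is the point where it stagnates?}

The answer is that the schedule $m^{-\alpha}$ learns the signals whose ordered coefficients are at most a small multiple of $j^{-\alpha}$, and that it learns them optimally. For a dictionary with the restricted isometry property we prove
\[
\|b_m-\beta\|_2\le C\min\{m,k\}^{1/2-\alpha}\qquad(1\le m\le\infty),
\]
where $k$ is the number of coefficients that the design and the noise allow one to resolve. The algorithm is not told $k$. Its remaining steps after time $k$ add up to about $k^{1-\alpha}$, which is also the $\ell_1$ size of the error that is unavoidable at that resolution. These steps are therefore too small to spoil the estimate, whatever the value of $k$.

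The difficulty lies in the time before $k$. A method with a finite budget cannot recover once it falls behind, so we must show that it wastes little on wrong atoms. To our knowledge, optimal rates on these classes were not known under restricted isometry for any greedy method with prescribed step sizes, even with an ideal stopping time.

\medskip

Section~2 proves the main theorem and its sharpness. Section~3 compares it with earlier work. Section~4 shows that the choice of exponent is forced, and treats Gaussian noise. The facts needed about the product $P_\alpha$ are proved in the appendix.

\section{Main theoretical result}

Let $\beta_1^*\ge\beta_2^*\ge\cdots$ be the decreasing rearrangement of $(|\beta_j|)$. Our signal class is the weak $\ell_{1/\alpha}$ ball
\[
\mathcal W_\alpha(R)=\{\beta:\ \beta_j^*\le Rj^{-\alpha}\text{ for all }j\},
\]
which contains the $\ell_{1/\alpha}$ ball of radius $R$. The dictionary has the restricted isometry property $\RIP(s,\delta)$ if
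\[
(1-\delta)\|v\|_2^2\le\|Xv\|^2\le(1+\delta)\|v\|_2^2
\]
whenever $v$ has at most $s$ nonzero entries. We measure the noise by
\[
\nu_k(\xi)=\sup_{|S|\le k}\|\Pi_S\xi\|\le\|\xi\|,
\]
where $\Pi_S$ is the orthogonal projection onto $\mathrm{span}\{x_j:j\in S\}$. Finally, $\alpha_*$ is the unique solution in $(1,\infty)$ of
\[
P_\alpha=\frac{2^\alpha-1}{2^\alpha+1}.
\]
By Lemma~\ref{threshold} it lies in $(2,3)$. Its numerical value is about $2.53$.

\begin{theorem}\label{main}
Let $1<\alpha<\alpha_*$. There are constants $\delta,R\in(0,1)$ and $C<\infty$, depending only on $\alpha$, with the following property. Let $y=X\beta+\xi$ with $\beta\in\mathcal W_\alpha(R)$, and let $k\ge1$ be any integer such that
\[
\RIP(2k,\delta)\ \text{holds}\qquad\text{and}\qquad\nu_k(\xi)\le k^{1/2-\alpha}.
\]
Then for every $1\le m\le\infty$, with $K=\min\{m,k\}$, the PRGA iterates satisfy
\begin{equation}\label{goal}
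\|f_m-X\beta\|+\|b_m-\beta\|_2\le CK^{1/2-\alpha},\qquad
\|b_m-\beta\|_1\le CK^{1-\alpha}.
\end{equation}
\end{theorem}

The small radius is a normalization. For $\beta\in\mathcal W_\alpha(R_0)$, run the algorithm on $(R/R_0)y$ and scale the output back. The examples in \cite{B,BG}, which have $\|\beta\|_1=1$, show that some normalization is needed.

\begin{proof}
Throughout, $C$ denotes constants that depend only on $\alpha$. Put $A=2\cdot4^\alpha$, and fix a power of two $L\ge4$ so large that
\begin{equation}\label{L}
A\bigl(\kappa+e^{-1/(2\kappa)}\bigr)\le1,\qquad\text{where }\kappa=6\sqrt{A/L}.
\end{equation}
The plan is to show that between times $m$ and $Lm$ the error stays concentrated on $O(m)$ coordinates (Steps 4 and 5). There are then many more steps than coordinates to correct, and the error contracts (Step 6).

\step{Step 1: reduction to noise with small correlations.}
We will find $\rho\in(0,1/100]$, depending only on $\alpha$, such that \eqref{goal} holds whenever $k\ge2$ and
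\begin{equation}\label{hyp}
\begin{gathered}
\RIP(2k,\rho)\text{ holds},\qquad
\sigma:=\sup_j|\langle\xi,x_j\rangle|\le\rho P_\alpha k^{-\alpha},\\
\|\beta\|_1\le\rho,\qquad
\sum_{j>s}\beta_j^*\le\rho s^{1-\alpha}\quad(1\le s\le k).
\end{gathered}
\end{equation}
Let us first deduce the theorem from this. Take $\delta=\rho$ and $R=\rho(\alpha-1)/(2\alpha)$. Then every $\beta\in\mathcal W_\alpha(R)$ satisfies the second line of \eqref{hyp} with $\rho/2$ in place of $\rho$. Under either set of hypotheses we have $\|b_m\|_1\le\max\{1,\|b_1\|_1\}\le2$. Hence \eqref{goal} is trivial when $K$ is bounded in terms of $\alpha$.

Define $c$ by $c^{\alpha-1/2}=\rho P_\alpha/4$, and put $k'=\lfloor ck\rfloor$. We may assume $k'\ge2$. Note that
\[
\nu:=k^{1/2-\alpha}\le\tfrac14\rho P_\alpha(k')^{1/2-\alpha}.
\]
Starting from $S=\emptyset$, add an index $j$ to $S$ as long as there is one with $|\langle\xi-\Pi_S\xi,x_j\rangle|>\nu/\sqrt{k'}$. Each addition increases $\|\Pi_S\xi\|^2$ by more than $\nu^2/k'$. Since $\nu_k(\xi)\le\nu$, the process stops with $|S|<k'$. Write $\Pi_S\xi=X\beta'$ with $\beta'$ supported on $S$. Then
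\[
\|X\beta'\|\le\nu,\qquad\|\beta'\|_2\le2\nu,\qquad
\|\beta'\|_1\le2\sqrt{k'}\,\nu\le\tfrac12\rho(k')^{1-\alpha}.
\]
The decomposition $y=X(\beta+\beta')+(\xi-\Pi_S\xi)$ therefore satisfies \eqref{hyp} with $k'$ in place of $k$. The estimate \eqref{goal} for this decomposition, the bounds on $\beta'$, and $k'\ge ck/2$ give the theorem. From now on we assume \eqref{hyp}.

\step{Step 2: consequences of restricted isometry.}
Put $\|v\|_{(k)}=\|v\|_2+k^{-1/2}\|v\|_1$. For $v,v'\in\ell_1$,
\begin{equation}\label{bilinear}
|\langle Xv,Xv'\rangle-\langle v,v'\rangle|\le\rho\|v\|_{(k)}\|v'\|_{(k)}.
\end{equation}
This is the standard block argument \cite[Chapter 6]{FR}. For $k$-sparse vectors the left side is at most $\rho\|v\|_2\|v'\|_2$. A general $v$ splits into blocks of $k$ entries of decreasing modulus. The $\ell_2$ norm of each block after the first is at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding one, so the $\ell_2$ norms add up to at most $\|v\|_{(k)}$.

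Taking $v'=v$ gives $\|v\|_2\le\|Xv\|+\frac1{10}\|v\|_{(k)}$, that is,
\begin{equation}\label{l2}
\|v\|_2\le\tfrac{10}9\|Xv\|+\tfrac19k^{-1/2}\|v\|_1.
\end{equation}
We measure approximate sparsity at scale $\tau>0$ by
\[
\Psi_\tau(v)=\sum_j\min\{|v_j|,\tau\}.
\]
If $\Psi_\tau(v)\le s\tau$, then at most $s$ entries have modulus at least $\tau$, and the moduli of the others add up to at most $s\tau$. Thus $\|v\|_1\le\sqrt s\|v\|_2+s\tau$, and \eqref{l2} yields
\begin{equation}\label{l1}
\Psi_\tau(v)\le s\tau,\quad s\le k
\quad\Longrightarrow\quad
\|v\|_1\le2\sqrt s\,\|Xv\|+2s\tau.
\end{equation}

\step{Step 3: the rescaled error.}
Let $Q_t=\prod_{i>t}(1-\lambda_i)\in[P_\alpha,1]$ for $t\ge1$, and let $w_t=\lambda_tQ_t=Q_t-Q_{t-1}$ for $t\ge2$. By Lemma~\ref{weights},
\begin{equation}\label{w}
P_\alpha t^{-\alpha}\le w_t\le t^{-\alpha},\qquad
1\le w_u/w_t\le(t/u)^\alpha\quad(2\le u\le t).
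\end{equation}
The update becomes $Q_tb_t=Q_{t-1}b_{t-1}+w_t\theta_te_{j_t}$. Define
\[
a_t=Q_t(\beta-b_t),\qquad E_t=\|Xa_t\|^2,\qquad N_t=\sup_j|\langle Xa_t,x_j\rangle|.
\]
Then
\begin{equation}\label{rec}
a_t=a_{t-1}+w_t(\beta-\theta_te_{j_t}).
\end{equation}
Since $Q_{t-1}(y-f_{t-1})=Xa_{t-1}+Q_{t-1}\xi$, the greedy rule gives $\langle Xa_{t-1},g_t\rangle\ge N_{t-1}-2\sigma$. Also $\langle Xa_{t-1},X\beta\rangle\le\rho N_{t-1}$. Expanding the square, we obtain
\begin{equation}\label{energy0}
E_t\le E_{t-1}-2(1-\rho)w_tN_{t-1}+4\sigma w_t+(1+\rho)^2w_t^2\qquad(t\ge2).
\end{equation}
For $t\le k$ we have $\sigma\le\rho w_t$, and so
\begin{equation}\label{energy}
E_t\le E_{t-1}-2(1-\rho)w_tN_{t-1}+(1+7\rho)w_t^2\qquad(2\le t\le k).
\end{equation}
By \eqref{rec}, $\langle Xa_{t-1}-Xa_t,g_t\rangle\ge(1-\rho)w_t$. Hence two consecutive correlations cannot both be small:
\begin{equation}\label{pair}
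N_{t-1}+N_t\ge(1-\rho)w_t.
\end{equation}
Finally, $b_t$ has at most $t$ nonzero entries. Separating these and the $t$ largest entries of $\beta$ from the rest gives
\begin{equation}\label{trivial}
\Psi_\tau(a_t)\le2t\tau+\rho t^{1-\alpha}\qquad(t\le k).
\end{equation}

\step{Step 4: short windows.}
Let $\rho\le\varepsilon\le1/100$ and $2\le u<t\le k$. Put
\[
n=t-u,\qquad w=w_u,\qquad\Lambda=\max\{N_u,w/2\},\qquad\Delta=a_u-a_t.
\]
We call $[u,t]$ a \emph{window} if $w_t\ge(1-\varepsilon)w$ and one of the following holds:
\begin{itemize}
\item $N_u>w/2$, and $N_i\ge(1-\varepsilon)N_u$ for $u\le i<t$. In this case set $\chi=0$.
\item $N_u\le w/2$. In this case set $\chi=1$.
\end{itemize}
We claim that for every window and every $0<\tau\le w/4$,
\begin{equation}\label{window}
\Psi_\tau(a_t)\le\Psi_\tau(a_u)+38\varepsilon nw+2\chi w+\frac{2\rho}{\Lambda}\|a_u\|_{(k)}\|\Delta\|_{(k)}.
\end{equation}
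To prove it, we estimate $E_u-E_t$ from below step by step, and from above using only the endpoints.

In both cases $\sum_{i=u}^{t-1}N_i\ge(1-\varepsilon)^2(n-\chi)\Lambda$. For $\chi=0$ this follows from the definition. For $\chi=1$ it follows by applying \eqref{pair} to $\lfloor n/2\rfloor$ disjoint pairs. Summing \eqref{energy} and using $w\le2\Lambda$, we get
\begin{align}
E_u-E_t&\ge2(1-\varepsilon)^4(n-\chi)w\Lambda-(1+7\varepsilon)nw^2\notag\\
&\ge nw(2\Lambda-w)-22\varepsilon nw\Lambda-2\chi w\Lambda.\label{below}
\end{align}

For the upper estimate, \eqref{rec} gives $\Delta=\sum_{i=u+1}^tw_i(\theta_ie_{j_i}-\beta)$. With the integer vector $q=\sum_{i=u+1}^t\theta_ie_{j_i}$, we thus have
\[
\|\Delta\|_1\le(1+\varepsilon)nw,\qquad\|\Delta-wq\|_1\le2\varepsilon nw.
\]
Every real $z$ satisfies $z^2\ge w|z|-w\,\mathrm{dist}(z,w\mathbb Z)$. Indeed, this is clear for $|z|\ge w$, and otherwise $|z|(w-|z|)\le w\min\{|z|,w-|z|\}$. Summing over the coordinates gives
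\[
\|\Delta\|_2^2\ge w\|\Delta\|_1-2\varepsilon nw^2.
\]
By \eqref{bilinear} and $n\le k$,
\begin{equation}\label{lattice}
\|X\Delta\|^2\ge(1-2\varepsilon)\|\Delta\|_2^2-\frac{2\varepsilon}{k}\|\Delta\|_1^2
\ge w\|\Delta\|_1-7\varepsilon nw^2.
\end{equation}
Let $B=\{j:|(a_u)_j|<\tau\}$, and let $\Delta_B$ be the restriction of $\Delta$ to $B$. We use $N_u\le\Lambda$ outside $B$, and \eqref{bilinear} on $B$. As $\tau\le\Lambda/2$, this gives
\[
\langle Xa_u,X\Delta\rangle
\le\Lambda\|\Delta\|_1-\frac\Lambda2\|\Delta_B\|_1+\rho\|a_u\|_{(k)}\|\Delta\|_{(k)}.
\]
Now $E_u-E_t=2\langle Xa_u,X\Delta\rangle-\|X\Delta\|^2$. Using \eqref{lattice}, the bound on $\|\Delta\|_1$, and $w\le2\Lambda$, we obtain
\begin{equation}\label{above}
E_u-E_t\le nw(2\Lambda-w)+16\varepsilon nw\Lambda-\Lambda\|\Delta_B\|_1+2\rho\|a_u\|_{(k)}\|\Delta\|_{(k)}.
\end{equation}
The leading terms of \eqref{below} and \eqref{above} are equal. Therefore
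\[
\|\Delta_B\|_1\le38\varepsilon nw+2\chi w+\frac{2\rho}\Lambda\|a_u\|_{(k)}\|\Delta\|_{(k)}.
\]
Each coordinate outside $B$ already contributes the maximal amount $\tau$ to $\Psi_\tau(a_u)$. Hence $\Psi_\tau(a_t)\le\Psi_\tau(a_u)+\|\Delta_B\|_1$, and \eqref{window} follows.

\step{Step 5: the error stays sparse.}
Call a time $t\ge2$ \emph{good} if $E_t\le tw_t^2$. We claim that there are $m_*$ and $\rho_*>0$, depending only on $\alpha$, with the following property. If $\rho\le\rho_*$, if $m\ge m_*$ is good, and if $Lm\le k$, then
\begin{equation}\label{sparse}
\Psi_\tau(a_t)\le4m\tau\qquad(m\le t\le Lm),\qquad\text{where }\tau=w_{Lm}/4.
\end{equation}

On this interval $4\tau\le w_t\le C\tau$, and $m^{-\alpha}\le C\tau$. For small $\rho$, \eqref{trivial} gives $\Psi_\tau(a_m)\le3m\tau$. Since $m$ is good, \eqref{l1} gives $\|a_m\|_1\le Cm\tau$. By \eqref{rec} and \eqref{energy}, we have $\|a_t\|_1\le Cm\tau$ and $E_t\le Cm\tau^2$ on the whole interval. Hence, by \eqref{l2} and $m\le k$,
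\begin{equation}\label{crude}
\|a_t\|_{(k)}\le C\sqrt m\,\tau\qquad(m\le t\le Lm).
\end{equation}

Let $\rho\le\varepsilon\le1/100$ and $m\ge\alpha/\varepsilon$. Cut $[m,Lm]$ into at most $C/\varepsilon$ consecutive blocks with integer endpoints and length at most $\varepsilon m/\alpha$. By \eqref{w} and Bernoulli's inequality, $w_t\ge(1-\varepsilon)w_u$ whenever $u<t$ lie in the same block.

Cut each block into windows as follows, starting with $u$ equal to its left endpoint. If $N_u\le w_u/2$, take the rest of the block as one window. Otherwise end the window at the first $t>u$ with $N_t<(1-\varepsilon)N_u$, or at the end of the block if that comes first, and repeat from there.

A block contains at most one window with $\chi=1$. Along its other windows, each value of $\Lambda$ is less than $1-\varepsilon$ times the preceding one. All windows have $\Lambda\ge2\tau$. By summing a geometric series, we get $\sum1/\Lambda\le1/(\varepsilon\tau)$ over the windows of one block.

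An initial part of a window is again a window. We may therefore sum \eqref{window} up to any $t\in[m,Lm]$. With \eqref{crude}, this gives
\[
\Psi_\tau(a_t)\le3m\tau+C\Bigl(\varepsilon+\frac1{\varepsilon m}+\frac\rho{\varepsilon^2}\Bigr)m\tau,
\]
where $C$ is independent of $\varepsilon$, $m$ and $\rho$. Choosing first $\varepsilon$, and then $m_*$ and $\rho_*$, proves \eqref{sparse}.

\step{Step 6: contraction.}
Keep the assumptions of Step 5 and put $T=Lm$. We show that if $T/2$ is good, then so is $T$.

Let $\omega=w_T$. For $T/2\le t\le T$ we have $\omega\le w_t\le2^\alpha\omega$. Thus \eqref{energy} gives
\[
E_t\le E_{t-1}-\omega N_{t-1}+A\omega^2\qquad(T/2<t\le T).
\]
As $T/2$ is good, it follows that $E_t\le AT\omega^2$ for $T/2\le t\le T$. For these $t$, \eqref{sparse} and \eqref{l1} with $s=4m$ give
\[
\|a_t\|_1\le4\sqrt{AmT}\,\omega+2m\omega\le\kappa T\omega.
\]
Since $E_t\le N_t\|a_t\|_1$, we conclude that
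\[
E_t\le\Bigl(1-\frac1{\kappa T}\Bigr)E_{t-1}+A\omega^2\qquad(T/2<t\le T).
\]
Here $\kappa T\ge1$. Iterating and using \eqref{L}, we get $E_T\le A(e^{-1/(2\kappa)}+\kappa)T\omega^2\le T\omega^2$.

\step{Step 7: the first iterations.}
This is the only step that uses $\alpha<\alpha_*$. Define $h_1=0$ and $h_t=|h_{t-1}-w_t|$. By Lemma~\ref{scalar}, we can fix $m_0\ge\max\{m_*,4L^{2\alpha}\}$ such that $h_t\le w_{m_0}$ for all $t\ge m_0$. Now fix $\rho\le\min\{\rho_*,1/100,w_{m_0}/3\}$ so small that every nonzero $h_t$ with $t\le Lm_0$ is at least $16\rho$. These choices depend only on $\alpha$.

Write $Q_tb_t=Q_1b_1+v_t$, where $v_t=\sum_{i=2}^tw_i\theta_ie_{j_i}$. We show by induction that for $t\le Lm_0$ the vector $v_t$ has at most one nonzero entry and $\|v_t\|_1=h_t$. This is clear for $t=1$, and also when $h_{t-1}=0$. Otherwise $Xv_{t-1}=h_{t-1}g$ for some $g\in\mathcal D$, and
\[
Q_{t-1}(y-f_{t-1})=(Q_{t-1}y-Q_1f_1)-h_{t-1}g.
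\]
Since $\|b_1\|_1=\sup_j|\langle y,x_j\rangle|\le2\rho$, the bracket on the right has correlation at most $4\rho$ with every atom. Distinct $x_i,x_j$ have correlation at most $\rho$ in modulus. So the inner product of the displayed vector with $-g$ is at least $h_{t-1}-4\rho$, while with any other atom it is at most $\rho h_{t-1}+4\rho$, which is smaller. Hence $g_t=-g$, and the induction is complete.

For $m_0\le t\le Lm_0$ we obtain $\|a_t\|_1\le h_t+3\rho\le2w_{m_0}$, and so $E_t\le4L^{2\alpha}w_t^2\le tw_t^2$. All these times are good.

\step{Step 8: all later iterations.}
Every time $T=2^im_0\le k$ is good. For $T\le Lm_0$ this is Step 7. For larger $T$ it follows by induction from Step 6, because $T/L$ and $T/2$ are earlier times of the same form.

Let $m$ be finite. We may assume $K\ge4m_0$, and then there is a good time $T$ with $K/8<T\le K/4$. Applying \eqref{trivial} and \eqref{l1} with $\tau=T^{-\alpha}$ and $s=3T$ gives $\|a_T\|_1\le CT^{1-\alpha}$. Now we use the summability of the steps. By \eqref{rec}, \eqref{energy0} and $\sigma\le T^{-\alpha}$,
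\[
\|a_m\|_1\le\|a_T\|_1+2\sum_{t>T}w_t\le CT^{1-\alpha},\qquad
E_m\le E_T+\sum_{t>T}(4\sigma w_t+2w_t^2)\le CT^{1-2\alpha}.
\]
Then \eqref{l2} gives $\|a_m\|_2\le CT^{1/2-\alpha}$. Dividing by $Q_m\ge P_\alpha$ proves \eqref{goal}. The case $m=\infty$ follows by passing to the limit.
\end{proof}

The signal class, the rate and the range of $\alpha$ in Theorem~\ref{main} are all sharp, already for orthonormal atoms.

\begin{Proposition}\label{sharp}
Let $(x_j)_{j\ge1}$ be an orthonormal basis of $H$.
\begin{enumerate}
\item[(i)] Let $1<\alpha<\alpha_*$ and $y=\sum_j\beta_jx_j\in H$. There is $c>0$ such that the PRGA with input $cy$ converges to $cy$ if and only if $\beta_j^*=O(j^{-\alpha})$. The ``only if'' part holds for every $\alpha>1$.
\item[(ii)] Under the hypotheses of Theorem~\ref{main}, every estimator of $\beta$ with at most $m$ nonzero entries has worst-case $\ell_2$ error at least $2^{-\alpha}R\min\{m,k\}^{1/2-\alpha}$.
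\item[(iii)] If $\alpha\ge\alpha_*$, then for every $c>0$ the PRGA with input $y=c(x_1+x_2+x_3)$ has $f_\infty\ne y$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Summing the update in Step 3 gives, for every input,
\begin{equation}\label{limit}
b_\infty=P_\alpha b_1+\sum_{t\ge2}w_t\theta_te_{j_t}.
\end{equation}

(i) Sufficiency follows from Theorem~\ref{main} with $\xi=0$ and $k\to\infty$. For necessity, \eqref{limit} shows that the entries of $b_\infty$ outside $\{j_1,\dots,j_s\}$ have total modulus at most $s^{1-\alpha}/(\alpha-1)$. Hence $(b_\infty)^*_{2s}\le s^{-\alpha}/(\alpha-1)$.

(ii) If $m\le k$, take $\beta=R(2m)^{-\alpha}(e_1+\dots+e_{2m})$. At least $m$ of its entries are missed. If $m>k$, take $\beta=Rk^{-\alpha}(e_1+\dots+e_k)$ and $\xi=-X\beta$. This admissible pair gives the same data as the pair $(0,0)$, so the error is at least $\|\beta\|_2/2$ for one of them.

(iii) After relabelling, $f_1=cx_1$ and $g_2=x_2$. If $f_\infty=y$, then taking $\ell_1$ norms in \eqref{limit} gives
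\[
\sum_{t\ge3}w_t\ge c(1-P_\alpha)+|c-w_2|+c>w_2.
\]
This contradicts Lemma~\ref{threshold}.
\end{proof}

\begin{Example}[Incoherent and random designs]
Suppose that $\RIP(2k_0,\delta)$ holds for some $k_0\ge1$, and that $\|\xi\|\le1$. Choosing the largest $k\le k_0$ with $\|\xi\|\le k^{1/2-\alpha}$, we obtain for all $\beta\in\mathcal W_\alpha(R)$ and all $m$
\[
\|b_m-\beta\|_2\le C\bigl(m^{1/2-\alpha}+k_0^{1/2-\alpha}+\|\xi\|\bigr).
\]
If the dictionary has coherence $0<\mu\le\delta$, Gershgorin's theorem allows $k_0\asymp1/\mu$. The noiseless error of $b_\infty$ is then $O(\mu^{\alpha-1/2})$.

If $X$ is an $n\times d$ matrix, $n<d$, with independent symmetric entries $\pm n^{-1/2}$, then with probability at least $1-2e^{-cn}$ one can take $k_0=\lfloor cn/\log(ed/n)\rfloor$, for some $c=c(\alpha)>0$ \cite{BDDW}. For $\xi=0$ and $m\ge k_0\ge1$, the error is at most
\[
C\Bigl(\frac{\log(ed/n)}n\Bigr)^{\alpha-1/2}.
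\]
No choice of $n$ linear measurements and no decoder has a smaller order of worst-case error on this class \cite{FPRU}.
\end{Example}

\section{Relation to other greedy learning methods}

\paragraph{\textit{Relaxed algorithms and prescribed coefficients.}}
The closest works are \cite{B,BG}, whose results for $\alpha>1$ are lower bounds. Theorem~\ref{main} shows that the acceleration sought in \cite{G} does occur for nearly isometric dictionaries, once the convex hull is replaced by the class that matches the schedule. The theory of greedy expansions with prescribed coefficients \cite{T,OTVV} aims to expand every element of the space, and so requires coefficients with infinite sum. The learning bounds for relaxed algorithms in \cite{BCDD} hold for general dictionaries. They rest on the rate $m^{-1/2}$ and on a selected number of iterations.

\paragraph{\textit{Boosting and matching pursuit.}}
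Matching pursuit converges exponentially on exactly sparse targets under coherence conditions \cite{GV}. Under sparse eigenvalue conditions, Luo, Spindler and Kueck \cite{LSK} obtain polynomial rates for $L_2$-boosting, and statistical bounds with early stopping that are in general slower than those of the Lasso. The idea of gaining speed from the fact that a greedy method revisits few atoms is central to their work. Step 5 is a strong form of this property for the PRGA: over $Lm$ iterations the error stays essentially $4m$-sparse, with $L$ as large as we need.

\paragraph{\textit{Methods with refitting or global optimization.}}
Optimal rates are known for orthogonal matching pursuit \cite{Z,Ing}, which solves a least squares problem at each step and is stopped at a suitable time. Least squares over an $\ell_p$ ball is minimax without knowledge of the noise level \cite{RWY}, but is a nonconvex problem for $p<1$. The square-root Lasso \cite{BCW} removes the need for the noise level by convex optimization. The new point here is that optimal rates are reached, and then kept, by greedy selection with weights fixed before the data are seen.

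\paragraph{\textit{Origin of the tools.}}
The recursion \eqref{rec} is a subgradient iteration, in line with the view of boosting in \cite{FGM}. The comparison of \eqref{below} and \eqref{above} plays the role of the cone inequality for the Lasso \cite{BRT}. Since the PRGA does not minimize a penalized criterion, we derive it from the greedy rule and the near-integrality of $\Delta/w$. The inequality in Lemma~\ref{threshold} is a strict form of Kakeya's condition on subsums \cite{Ka}. Greedy signed sums like those in Lemma~\ref{scalar} are studied for harmonic weights in \cite{BMS}.

\section{Discussion and implications}

\paragraph{\textit{Step-size schedules.}}
For a method that is never stopped, the signal class determines the exponent.

\begin{Proposition}\label{forced}
Let $(x_j)_{j\ge1}$ be an orthonormal basis, and let $\alpha,R$ be as in Theorem~\ref{main}. For a schedule $(\lambda_m)\subset[0,1]$ and $0<\sigma\le1$, let $\mathcal E(\sigma)$ be the supremum of $\limsup_m\|f_m-X\beta\|$ over $\beta\in\mathcal W_\alpha(R)$ and $\xi\in H$ with $\sup_j|\langle\xi,x_j\rangle|\le\sigma$. For small $\sigma$, and with positive constants independent of $\sigma$:
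\begin{enumerate}
\item[(i)] if $\lambda_m=m^{-\alpha}$, then $\mathcal E(\sigma)\le C\sigma^{1-1/(2\alpha)}$;
\item[(ii)] if $\lambda_m=m^{-\gamma}$ with $\gamma>\alpha$, then $\mathcal E(\sigma)\ge c$;
\item[(iii)] if $\lambda_m=m^{-\gamma}$ with $1<\gamma\le\alpha$, then $\mathcal E(\sigma)\ge c\sigma^{1-1/(2\gamma)}$;
\item[(iv)] if $\lambda_m\to0$ and $\sum_m\lambda_m=\infty$, then $\mathcal E(\sigma)\ge c\sigma^{1/2}$.
\end{enumerate}
\end{Proposition}

\begin{proof}
For (i), note that $\nu_k(\xi)\le\sigma\sqrt k$ and apply Theorem~\ref{main} with $k=\lfloor\sigma^{-1/\alpha}\rfloor$. For (ii), take $\xi=0$ and $\beta_j=Rj^{-\alpha}$. By Proposition~\ref{sharp}(i), this signal is not recovered with exponent $\gamma$.

In the other two cases take $\beta=0$ and $\xi=\sigma(x_1+\dots+x_s)$. We choose $s$ so that $f_m\to\xi$, which gives the error $\sigma\sqrt s$. For (iii), let $R'$ be the radius in Theorem~\ref{main} for the exponent $\gamma$, and put $s=\lfloor(R'/\sigma)^{1/\gamma}\rfloor$. The coefficients of $\xi$ lie in $\mathcal W_\gamma(R')$, so $f_m\to\xi$ by that theorem.

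For (iv), put $s=\lfloor1/\sigma\rfloor$, so that $\xi\in\mathrm{conv}(\mathcal D)$. The residuals $r_m=\xi-f_m$ satisfy $r_m=(1-\lambda_m)r_{m-1}+\lambda_m(\xi-g_m)$ and $\langle r_{m-1},\xi-g_m\rangle\le0$. Hence $\|r_m\|^2\le(1-\lambda_m)\|r_{m-1}\|^2+4\lambda_m^2$. For any $\varepsilon>0$ and all large $m$, it follows that $\|r_m\|^2-\varepsilon\le(1-\lambda_m)(\|r_{m-1}\|^2-\varepsilon)$. Since $\sum\lambda_m=\infty$, we get $r_m\to0$.
\end{proof}

The obstruction for $\alpha\ge\alpha_*$ is only that the second step is too large to be undone. Given any $\alpha>1$, Lemma~\ref{weights} provides $t_0$ such that $w_t<\sum_{i>t}w_i$ for all $t\ge t_0$. Set $\lambda_t=0$ for $2\le t<t_0$ and leave the other steps unchanged. Theorem~\ref{main} holds for this schedule with the same proof. Indeed, the weights $w_t$ with $t\ge t_0$ are unchanged, the argument of Lemma~\ref{scalar} starts from $h_{t_0}=w_{t_0}$, and we may assume that $k'$ and $m_*$ are at least $t_0$. Thus every weak $\ell_p$ ball with $0<p<1$ is covered.

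\paragraph{\textit{Interaction with stochastic noise.}}
The bias anticipated in \cite{B} is compatible with optimal estimation, including the logarithmic factor.

\begin{Proposition}\label{gauss}
Let $\alpha,\delta,R$ be as in Theorem~\ref{main} and put $p=1/\alpha$. Consider $d$ atoms in $\mathbb R^n$ and noise $\xi\sim N(0,\eta^2I_n)$ with $d\eta^p\ge1$. Put
\[
\ell=\log(ed\eta^p),\qquad k=\bigl\lfloor\tfrac18(\eta^2\ell)^{-p/2}\bigr\rfloor.
\]
If $k\ge1$ and $\RIP(2k,\delta)$ holds, then for every $\beta\in\mathcal W_\alpha(R)$,
\[
\mathbb E\sup_{k\le m\le\infty}\bigl(\|f_m-X\beta\|^2+\|b_m-\beta\|_2^2\bigr)
\le C\bigl(\eta^2\log(ed\eta^p)\bigr)^{1-p/2},
\]
where $C$ depends only on $\alpha$.
\end{Proposition}

\begin{proof}
We have $k\le d$, $\eta\le1$, and $\log(ed/k)\le\log16+\ell+\frac12\log\ell\le5\ell$. Put $z_0=2\sqrt{k\log(ed/k)}$. Then
\[
\eta(\sqrt k+z_0)\le8\eta\sqrt{k\ell}\le k^{1/2-\alpha}.
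\]
For $|S|=k$ and $z\ge0$, Gaussian concentration gives $\mathbb P(\|\Pi_S\xi\|>\eta(\sqrt k+z))\le e^{-z^2/2}$. Apply this with $z_0+z$ in place of $z$, and take a union bound over at most $(ed/k)^k$ sets. We obtain
\[
\mathbb P\bigl(\nu_k(\xi)>k^{1/2-\alpha}+\eta z\bigr)\le e^{-k}e^{-z^2/2}\qquad(z\ge0).
\]
On the event $\nu_k(\xi)\le k^{1/2-\alpha}$, Theorem~\ref{main} bounds the supremum by $Ck^{1-2\alpha}$. On the complement, each error is at most $\|\beta\|_1+\max\{1,\|b_1\|_1\}\le2+\nu_k(\xi)$. By the tail bound, the complement contributes at most $Ce^{-k}\le Ck^{1-2\alpha}$ to the expectation. Finally, $k^{1-2\alpha}\le C(\eta^2\ell)^{1-p/2}$.
\end{proof}

For orthonormal designs, this is the order of the minimax risk over an $\ell_p$ ball of fixed radius in the sparse regime $d\eta^p\to\infty$, $\eta^2\ell\to0$ \cite{DJ}. See \cite{RWY} for lower bounds with general designs. In the usual regression scaling $\eta^2\asymp1/n$, with $\log(ed\eta^p)\asymp\log d$, the rate is $(\log d/n)^{1-p/2}$.

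\paragraph{\textit{Limitations.}}
The method needs the exponent of the class and an upper bound for its radius. By the proof of Proposition~\ref{forced}(iii), the accuracy of its limit need not improve when the signal is sparser than assumed. Our constants are independent of the dimension but far from optimal, so the results concern rates. We make no claim about numerical performance at moderate sizes.

\section{Conclusion}

For nearly isometric dictionaries, the PRGA with exponent $\alpha\in(1,\alpha_*)$ is matched to the weak $\ell_{1/\alpha}$ ball. On that class it converges at the best $m$-term rate for as long as the data permit, and the steps that remain are too small to change the order of its error. Stagnation therefore does the work of an optimal stopping rule, at all noise levels at once. An infinite sum of steps is needed to fit the whole convex hull, but with vanishing steps it rules out these rates for a method that is never stopped. The largest admissible values of $R$ and $\delta$ remain to be determined.

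\appendix
\section{Auxiliary results on the infinite product}

Recall that $Q_t=\prod_{i>t}(1-i^{-\alpha})$ and $w_t=t^{-\alpha}Q_t$, where $\alpha>1$. The product $P_\alpha=Q_1$ is positive and continuous in $\alpha$, because its logarithmic series converges locally uniformly. Put $F_t=w_t^{-1}\sum_{i>t}w_i$ for $t\ge2$.

\begin{Lemma}\label{weights}
The bounds \eqref{w} hold. Moreover, $F_t$ is strictly decreasing in $\alpha$, is increasing in $t$, and tends to infinity with $t$.
\end{Lemma}

\begin{proof}
The sequence $Q_t$ increases from $P_\alpha$ to $1$. This gives all of \eqref{w} except the monotonicity of $w_t$. Next,
\[
\frac{w_t}{w_{t+1}}=\Bigl(1+\frac1t\Bigr)^\alpha-\Bigl(\frac1t\Bigr)^\alpha.
\]
The function $z\mapsto(1+z)^\alpha-z^\alpha$ is increasing and equals $1$ at $0$. So this ratio decreases to $1$ as $t$ grows, and in particular $w_t$ is decreasing. The ratio is also strictly increasing in $\alpha$. Each term $w_{t+i}/w_t$ of $F_t$ is a product of reciprocals of such ratios, and the assertions follow.
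\end{proof}

\begin{Lemma}\label{threshold}
The equation $P_\alpha=(2^\alpha-1)/(2^\alpha+1)$ has a unique solution $\alpha_*>1$, and $2<\alpha_*<3$. If $\alpha<\alpha_*$, then $w_t<\sum_{i>t}w_i$ for all $t\ge2$. If $\alpha\ge\alpha_*$, then $w_2\ge\sum_{i>2}w_i$.
\end{Lemma}

\begin{proof}
We have $w_2=P_\alpha/(2^\alpha-1)$ and $\sum_{t\ge2}w_t=1-P_\alpha$. Hence $F_2-1$ has the sign of $(2^\alpha-1)/(2^\alpha+1)-P_\alpha$. Now $P_2=1/2<3/5$, while $P_3\ge1-\sum_{t\ge2}t^{-3}>7/9$. Continuity and Lemma~\ref{weights} complete the proof.
\end{proof}

\begin{Lemma}\label{scalar}
Let $1<\alpha<\alpha_*$, $h_1=0$ and $h_t=|h_{t-1}-w_t|$. There are arbitrarily large $m_0$ such that $h_t\le w_{m_0}$ for all $t\ge m_0$.
\end{Lemma}

\begin{proof}
We have $h_2=w_2$. Suppose that $h_t\le w_t$. If $h_{i-1}\ge w_i$ for all $i>t$, then $h_t\ge\sum_{i>t}w_i>w_t$ by Lemma~\ref{threshold}, a contradiction. So $h_{i-1}<w_i$ for some $i>t$, and then $h_i\le w_i$. Thus $h_{m_0}\le w_{m_0}$ for infinitely many $m_0$. The claim follows because $h_t\le\max\{h_{t-1},w_t\}$ and $w_t$ is decreasing.
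\end{proof}

\end{document}
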